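# On the cost of one guaranteed gradient in gray-box piecewise linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of computing a single generalized gradient of a piecewise linear function that is given by an evaluation program. Lexicographic differentiation may need about $n$ times the cost of an evaluation, where $n$ is the number of variables. Our lower bounds concern deterministic algorithms in exact real arithmetic that receive the coefficients of the program as input. They place no restriction on the degree of intermediate quantities, and they require a correct answer only when the function happens to be linear.

For dense abs-normal forms with $s$ variables and $s$ switches, the optimal cost is $s^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. For general programs, a cost ratio $n^{1-\delta}$ would allow whole $n\times n$ Jacobians to be approximated arbitrarily well at the ratio $n^{1-\delta/5}$, up to logarithmic factors, for programs of length at least $n^5$ and polylogarithmic degree. Hence the ratio $n$ admits no polynomial improvement if the directed cycle hypothesis of fine-grained complexity holds for real arithmetic circuits.

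**Keywords**

Algorithmic differentiation, Abs-normal form, Generalized gradient, Jacobian accumulation, Algebraic complexity

## 1 Motivation, earlier work, and notation

The reverse mode of algorithmic differentiation evaluates the gradient of a smooth program at a constant multiple of the cost of the program [6, 14]. Methods of nonsmooth optimization usually presuppose an oracle that does the same for a generalized gradient. Griewank, Walther, Fiege and Bosse [15, Sect. 2] object to this assumption. They argue that even one guaranteed generalized gradient can be hard to obtain, and that a mechanism which provides it yields much more information along the way. Their own procedure may have a cost ratio of order $n$ at degenerate points. We examine whether this ratio is avoidable, and we turn the second half of their objection into a theorem.

The ratio $O(n)$ is shared by the general methods based on lexicographic differentiation [13, 18, 22]. Whether it can be reduced is recorded as an open question in [8, Sect. 5.2]; see also [17]. A constant ratio is known under structural assumptions on the program [5, 19]. It is also known for a randomized method that is correct almost surely [16].

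The closest lower bound that we know is due to Bolte, Boustany, Pauwels and Pesquet-Popescu [8, Theorem 3]. They show that $n$ prescribed directional derivatives are as expensive as a matrix product. This limits methods that compute those derivatives. It leaves open the cost of a single generalized gradient, which an algorithm may select and compute in any way.

### Lessons from a slope limiter

All our hard instances are built from the limiter

$$\operatorname{minmod}(u,v)=\max(0,\min(u,v))+\min(0,\max(u,v)).$$

It is linear on every line through the origin. In particular,

$$\operatorname{minmod}(u,\beta u)=\begin{cases}0&\text{if }\beta<0,\\ u&\text{if }\beta>1.\end{cases}\tag{1}$$

Apply it to pairs of components of $Ex$, where $E=C-J$, the matrix $C$ is given explicitly, and $J$ is given by a program. If the two rows in each pair are parallel, the sum of the limiters is linear in $x$. Its gradient depends on the ratios $\beta$ between the rows, and a sweep along a vector in the kernel of $E$ reveals nothing about them.

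This suggests that an algorithm must learn a good deal about $J$. There are two obstacles to a proof. First, the algorithm need not decide whether $E=0$. Second, its tests may be sums of squares that vanish to exponentially high order, and their real zeros may behave differently for different signs of $\beta$. A parity argument will overcome the second obstacle, and a mixing argument the first.

### Results and organization of the paper

Section 2 gives upper bounds, which derive generalized gradients from matrix products and from Jacobian accumulation. Section 3 contains the parity argument. Section 4 uses it to convert gradient algorithms into circuits that approximate an entire Jacobian (Theorem 4.4).

Section 5 draws the consequences. Theorem 5.1 determines the exponent for dense abs-normal forms. Theorem 5.2 transfers any polynomial saving on the ratio $n$ to the approximate accumulation of Jacobians of long programs of low degree. Corollary 5.3 shows that such a saving would detect directed cycles of every fixed length with an exponent below two that is independent of the length. Section 6 discusses the limits of these results.

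Several ingredients have a history. Differentiating the tests on a generic path of a computation tree goes back to Lickteig [20] and to Bürgisser, Karpinski and Lickteig [12]. Bürgisser [10] combined perturbation with Newton iteration to handle hypersurfaces of large multiplicity. In those works the variety to be tested is prescribed, whereas here the algorithm chooses it. The use of projectors in Lemma 4.2 comes from dimension expanders [21]. Lemma 4.3 uses a classical argument on locally dependent operators [9], and a related square root bound appears in [2].

### Notation and computational model

A *piecewise linear (PL) tape* of length $T\ge n$ in $x\in\mathbb R^n$ is a sequence of $T$ instructions

$$v=v'\pm v'',\qquad v=\pi v',\qquad v=|v'|.$$

The operands are variables or earlier results, and the last result is $f(x)$. The real coefficients $\pi$ are the *data*. The directional derivative of a program composed of smooth elementals and absolute values is such a tape, with the local partial derivatives as data. The *switching depth* is the largest number of absolute values on a path through the tape.

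A *linear tape* has no absolute values and may have several outputs. It represents a matrix $J(w)$ that is polynomial in its data $w$. Computing this matrix is the Jacobian accumulation problem.

We also use the abs-normal form

$$z=c+Zx+L|z|,\qquad f(x)=a^\top x+b^\top|z|,\tag{2}$$

with $z\in\mathbb R^s$ and $L$ strictly lower triangular. Here the data are $(c,Z,L,a,b)$.

An algorithm is an *algebraic computation tree* [11]. It performs $+,-,\times,/$ on the data and on arbitrary real constants, and it branches on the sign, $-$, $0$ or $+$, of computed values. Its cost is the length of its longest path. The tree may be tailored to the structure of the tape.

We call a tree **consistent** if it returns $\nabla f$ for all data for which $f$ is linear. Any algorithm for a Clarke, limiting or directionally active gradient at $x=0$ is consistent. So is any algorithm that returns a subgradient whenever $f$ is convex. Let

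- $\Gamma(n,T)$ be the least cost within which every PL tape with $n$ variables and length at most $T$ has a consistent tree;
- $\gamma(s)$ be the least cost of a consistent tree for (2) with $n=s$ and $c=0$.

Lexicographic differentiation gives $\Gamma(n,T)=O(nT)$.

For a polynomial map $H$, let $\operatorname{size}(H)$ be the least size of a division-free circuit with real constants that computes $H$. Let $\operatorname{mult}(H)$ be the corresponding count when only products of two nonconstant factors are charged. We write $\underline{\operatorname{size}}(H)\le K$ if $H$ is a coefficientwise limit of maps of size at most $K$, and likewise for $\underline{\operatorname{mult}}$. These *border complexities* are subadditive under composition, and their sublevel sets are closed.

The theorem of Baur and Strassen [6] gives $\operatorname{size}(\nabla P)=O(\operatorname{size}(P))$ for a polynomial $P$. The symbol $\tilde O$ hides factors polylogarithmic in the size of the instance.

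## 2 From Jacobian accumulation to generalized gradients

The polynomial escape of [15, Sect. 4] can be organized like a blocked triangular solve. Write $\Sigma=\operatorname{diag}(\sigma)$.

**Algorithm 2.1** (Blocked polynomial escape).

```
ActiveGradient(x, d)
  W = [c + Zx, Zd, Z]
  Escape(1, s)
  return g with gᵀ = aᵀ + bᵀΣW′      // W′: last n columns of W

Escape(i, j)
  if i = j:
    σ_i = sign of the first nonzero entry in row i of W (0 if none)
  else:
    k = ⌊(i + j)/2⌋
    Escape(i, k)
    W[k+1..j] = W[k+1..j] + L[k+1..j, i..k] Σ[i..k] W[i..k]
    Escape(k+1, j)
```

**Proposition 2.2** (Dense upper bound). *For $n\le s$ and every $\varepsilon>0$, Algorithm 2.1 can be implemented with $O(s^{\omega+\varepsilon})$ operations. It returns a directionally active gradient of (2) at $x$ in the direction $d$.*

*Proof.* On exit, $W=[c+Zx,Zd,Z]+L\Sigma W$. Put

$$x(\tau)=x+\tau d+(\tau^2,\dots,\tau^{n+1})^\top.$$

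Induction over the rows shows that $z(x(\tau))=W(1,\tau,\dots,\tau^{n+1})^\top$ for small $\tau>0$, with sign vector $\sigma$.

A second induction shows that near $x(\tau)$ each $z_i$ is affine with gradient $W_i'$ and has constant sign $\sigma_i$. Indeed, if $\sigma_i=0$, its value and gradient both vanish. Hence the polyhedron with signature $\sigma$ is open, and $f$ has gradient $g$ on it. Its closure contains $x$, and its tangent cone at $x$ contains $d$.

The recursion level with block size $k$ requires $O((s/k)^2)$ products of $k\times k$ matrices. Summing over the levels proves the bound. □

For sparse tapes one can use Jacobian accumulation instead.

**Proposition 2.3** (Sparse upper bound). *There is an absolute constant $c_0$ with the following property. Suppose that every $n\times n$ matrix given by a linear tape of length at most $c_0T$ has size at most $A$, where $n\ge2$. Then a limiting gradient at $0$ of a PL tape with $n$ variables, length $T$ and switching depth $\nu\ge1$ can be computed at cost $O(\nu(A+T)\log n)$.*

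*Proof.* Treat the absolute values level by level. Maintain a point $x$ near which every argument treated so far is linear, and is either identically zero or nonzero at $x$. The arguments on the next level are then linear forms $a_i^\top x$ near $x$.

It suffices to find $v$ with $a_i^\top v\ne0$ whenever $a_i\ne0$. We then replace $x$ by $x+\epsilon v$, where a ratio test gives an $\epsilon>0$ that preserves all nonzero signs.

The matrix $\sum_i\theta_ia_ia_i^\top$ has a linear tape of length $O(T)$. Differentiating its trace with respect to $\theta$ gives all $\|a_i\|^2$ at cost $O(A+T)$. Apply this to the two halves $a_i',a_i''$ of the vectors, padding with a zero if necessary. Choose $\tau>0$ such that $\tau^2\|a_i''\|^2<\|a_i'\|^2$ whenever $a_i'\ne0$. The substitution $v=(v',\tau v')$ halves the number of variables and annihilates no nonzero form. After $\lceil\log_2n\rceil$ rounds, set the remaining variable to one.

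When all levels are treated, a reverse sweep gives $\nabla f(x)$. By positive homogeneity, this is a limiting gradient at $0$. □

## 3 Consistency and real critical points

We now turn to the opposite direction. Let $r=2h$, let $F:\mathbb R^m\to\mathbb R^{r\times r}$ be linear and surjective, and let $F_j(E)$ denote the $j$-th row of $F(E)$. Let $\mathbf J(w)\in\mathbb R^m$ be polynomial in $w$, of degree at most $d\ge1$. Consider

$$f_{w,C}(x)=\sum_{j=1}^h\operatorname{minmod}\big(F_j(E)x,\;F_{h+j}(E)x\big),\qquad E=C-\mathbf J(w).\tag{3}$$

Fix a consistent tree for this family, with input $(w,C)$ and cost at most $K\ge1$. Let $\Bbbk\subset\mathbb R$ be a countable field containing the constants of the tree and the coefficients of $F$ and $\mathbf J$. Fix any real $w^0$ whose coordinates are algebraically independent over $\Bbbk$.

For $\beta\in\mathbb R^h$, define

$$S(\beta)=\{E\in\mathbb R^m:F_{h+j}(E)=\beta_jF_j(E)\text{ for }1\le j\le h\}.$$

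This subspace has codimension $r^2/2$. The orthogonal projector $\Pi(\beta)$ onto it is rational in $\beta$ over $\Bbbk$.

Let $\Omega_0$ be the open negative orthant. For $1\le j\le h$, let $\Omega_j$ consist of those $\beta$ with $\beta_j>1$ and all other components negative. Put $F_0=0$. By (1),

$$f_{w,C}(x)=F_j(E)x\quad\text{if }\beta\in\Omega_j\text{ and }E\in S(\beta),\qquad 0\le j\le h.\tag{4}$$

**Lemma 3.1** (The equation of a path). *There are a polynomial $P(w,C)\ge0$ over $\Bbbk$ of size $O(K)$ and a linear map $\Lambda(w)$ with coefficients in $\Bbbk(w)$ with the following properties. The polynomial*

$$Q(w,E)=P(w,\mathbf J(w)+E)$$

*satisfies $Q(w^0,0)=0$. Moreover, let $\beta\in\Omega_j$, and let $E_t\in S(\beta)$ satisfy $Q(w^0,E_t)=0$ and $E_t/t\to e$ as $t\searrow0$. Then*

$$\Lambda(w^0)e=F_j(e).$$

*Proof.* Follow the path taken by $(w^0,\mathbf J(w^0))$. Represent each computed value by a numerator and a denominator that is nonzero at this input. All these polynomials are computed by one circuit of size $O(K)$.

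Let $P$ be the sum of the squared numerators of the tests with outcome zero. Every nearby input with $P=0$ follows the same path. The output $g(w,C)$ on this path is rational over $\Bbbk$ and regular at the given input. Set $\Lambda(w)=D_Cg(w,\mathbf J(w))$.

Consistency and (4) give $g(w^0,\mathbf J(w^0))=0$ and

$$g(w^0,\mathbf J(w^0)+E_t)=F_j(E_t)$$

for small $t$. Divide by $t$ and pass to the limit. □

We have no control over the multiplicity or the singularities of the zero set of $Q$. We therefore add a proximal term to a large multiple of $Q$ and study the critical points on $S(\beta)$. After rescaling, they solve

$$e+t^{-\kappa}\,\Pi(\beta)\nabla_EQ(w,te)=\Pi(\beta)\eta.\tag{5}$$

Every solution lies in $S(\beta)$.

**Proposition 3.2** (Collapsing branch). *There are real $\beta,\eta$ and a positive integer $\kappa$ such that, for each small $t>0$, equation (5) has a real analytic solution $e_t(w)$ near $w^0$ with the following properties, where $\Pi=\Pi(\beta)$.*

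*(i) The value and each partial derivative of $e_t$ at $w^0$ remain bounded as $t\searrow0$.*

*(ii) The matrix*

$$A_t=I+t^{1-\kappa}\,\Pi\,\nabla_E^2Q(w^0,te_t(w^0))$$

*is invertible, and $FA_t^{-1}\Pi\to0$.*

*Proof.* **Choice of parameters.** Choose $\eta^0\in\mathbb R^m$ and $\beta^j\in\Omega_j$, $0\le j\le h$, so that each tuple $(w^0,\beta^j,\eta^0)$ is algebraically independent over $\Bbbk$.

The restriction of $Q(w^0,\cdot)$ to $S(\beta^j)$ has finitely many critical values. Its critical points near $0$ therefore belong to its zero set $\mathcal Z_j$. The Łojasiewicz inequality [7, Cor. 2.6.7] gives $c,\alpha>0$ such that

$$\operatorname{dist}(E,\mathcal Z_j)^\alpha\le c\,\|\Pi(\beta^j)\nabla_EQ(w^0,E)\|\tag{6}$$

for all $j$ and all small $E\in S(\beta^j)$. Fix an integer $\kappa>\alpha$.

**Formal solutions.** Regard $w,\beta,\eta$ as indeterminates, and put $\mathbb K=\Bbbk(w,\beta,\eta)$. Consider (5) over the algebraically closed field of Puiseux series in $t$ with coefficients in $\overline{\mathbb K}$.

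The left side of (5) is a polynomial self-map of $S(\beta)$ over $\Bbbk(w,\beta,t)$. The right side is a generic point of $S(\beta)$ over that field. If a solution exists, the map is thus dominant, and every solution is itself a generic point. In characteristic zero, the Jacobian determinant of a dominant self-map is a nonzero polynomial. Hence all solutions are simple, and there are finitely many.

Let $\mathcal B$ be the set of solutions without negative powers of $t$. The group $\operatorname{Gal}(\overline{\mathbb K}/\mathbb K)$ acts on $\mathcal B$ through the coefficients.

For each $j$, extend the substitution $(w,\beta,\eta)\mapsto(w^0,\beta^j,\eta^0)$ to an embedding $\iota_j:\overline{\mathbb K}\to\mathbb C$. Its image is stable under complex conjugation, which therefore induces an element $\chi_j$ of the Galois group with $\chi_j^2=1$.

Under $\iota_j$, the formal solutions become algebraic, hence convergent, Puiseux series. For small $t>0$, their values are distinct and simple, and they are all the complex solutions of (5). The real ones correspond to the fixed points of $\chi_j$.

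**The set $\mathcal B$ has odd cardinality.** Use $\iota_0$, and put $\Pi=\Pi(\beta^0)$ and $y=\Pi\eta^0$. Choose $R$ larger than $\|y\|$ and than the norms of the constant terms of all members of $\mathcal B$. We claim that, for small $t$, the equation

$$e+\theta\,\Pi\nabla_EQ(w^0,te)=y\tag{7}$$

has no real solution with $\|e\|=R$ and $\theta\ge0$.

Otherwise, semialgebraic choice gives solutions $e(t),\theta(t)$ that are Puiseux series for small $t>0$. Since $R>\|y\|$, we have $\theta(t)>0$. Since $e(t)$ is bounded, $te'(t)\to0$. Consequently,

$$\theta(t)\frac{d}{dt}Q(w^0,te(t))=(y-e)^\top(e+te')\longrightarrow y^\top e(0)-R^2<0.$$

Thus $Q(w^0,te(t))$ decreases strictly from its limit $0$ at $t=0$. This contradicts $Q\ge0$.

Varying $\theta$ from $0$ to $t^{-\kappa}$ in (7) now shows that the left side of (5) has Brouwer degree one over $y$ on the ball of radius $R$ in $S(\beta^0)$. All solutions are simple, so an odd number of them lie in this ball. For small $t$, these are exactly the fixed points of $\chi_0$ in $\mathcal B$. The other members of $\mathcal B$ come in pairs, so $|\mathcal B|$ is odd.

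**An orbit that is real for every sign pattern.** Some Galois orbit $\mathcal O\subset\mathcal B$ has odd cardinality. Every $\chi_j$ therefore has a fixed point $e^{(j)}\in\mathcal O$.

Under $\iota_j$, this is a bounded real solution of (5). By (5) and (6),

$$\operatorname{dist}(te^{(j)}(t),\mathcal Z_j)=O(t^{\kappa/\alpha})=o(t).$$

Lemma 3.1 and the injectivity of $\iota_j$ give

$$\Lambda(w)e^{(j)}(0)=F_j(e^{(j)}(0)).$$

This linear equation has coefficients in $\mathbb K$, so it holds for every member of $\mathcal O$. In particular, $e=e^{(0)}$ satisfies it for all $j$ simultaneously. The case $j=0$ gives $\Lambda(w)e(0)=0$, and the other cases then give $F_j(e(0))=0$ for $1\le j\le h$. Since $e(0)\in S(\beta)$, we conclude that

$$F(e(0))=0.\tag{8}$$

**Derivatives.** Take $\beta=\beta^0$. For small $t$, the implicit function theorem continues the simple real solution $\iota_0(e)(t)$ to an analytic function $e_t(w,\eta)$ near $(w^0,\eta^0)$.

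The derivations with respect to $w$ and $\eta$ extend from $\mathbb K$ to $\overline{\mathbb K}$, and then coefficientwise to Puiseux series. They create no negative powers of $t$. Differentiating (5) expresses the formal derivatives of $e$ and the actual derivatives of $e_t$ by the same rational formulas. They therefore agree under $\iota_0$, which proves (i).

The restriction of $A_t$ to $S(\beta^0)$ is the Jacobian of (5), and $A_t$ induces the identity on the quotient by this subspace. Hence $A_t$ is invertible. Differentiation with respect to $\eta$ gives $A_t^{-1}\Pi=\partial_\eta e_t$. By (8), the series $F\partial_\eta e$ has constant term zero. This proves (ii). □

## 4 From one gradient to the full Jacobian

We keep the setting of Section 3 and expand

$$\mathbf J(w^0+\tau\xi)=\sum_{j=0}^d\mathbf J_j(\xi)\tau^j.$$

The branch just constructed supplies many linear functionals of each coefficient, once the earlier coefficients are known.

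**Proposition 4.1** (Partial Taylor coefficients). *There is a constant matrix $X\in\mathbb R^{m\times m}$ with*

$$\dim F(\ker X)\le r^2/2$$

*and the following property. For $1\le j\le d$, the map $X\mathbf J_j(\xi)$ is a limit of maps*

$$H\big(\xi,\mathbf J_1(\xi),\dots,\mathbf J_{j-1}(\xi)\big)$$

*with $\operatorname{size}(H)=O(d^3(K+m^2))$ and $\operatorname{mult}(H)=O(d^3K)$.*

*Proof.* With the objects of Proposition 3.2, set

$$\varphi_t(w)=\mathbf J(w)+te_t(w),\qquad \Psi_t(w,C)=C+t^{1-\kappa}\Pi\nabla_CP(w,C)-t\Pi\eta.$$

Equation (5) says that

$$\Psi_t(w,\varphi_t(w))=\mathbf J(w).\tag{9}$$

The derivative $D_C\Psi_t$ at $(w^0,\varphi_t(w^0))$ is $A_t$. For fixed $t$, the number $t^{1-\kappa}$ is a single circuit constant. Thus $\Psi_t$ has a circuit of size $O(K+m^2)$ with $O(K)$ nonscalar products, however large $\kappa$ may be.

Let $\varphi_{t,j}(\xi)$ be the coefficient of $\tau^j$ in $\varphi_t(w^0+\tau\xi)$. By Proposition 3.2(i), $\varphi_{t,j}=\mathbf J_j+O(t)$ coefficientwise. Comparing coefficients in (9) gives

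$$\mathbf J_j=A_t\varphi_{t,j}+R_{t,j}\qquad(j\ge1),\tag{10}$$

where $R_{t,j}$ is the coefficient of $\tau^j$ in

$$\Psi_t\Big(w^0+\tau\xi,\ \sum_{i<j}\varphi_{t,i}\tau^i\Big).$$

Given $\xi,\mathbf J_1,\dots,\mathbf J_{j-1}$, we can use (10) to compute $\varphi_{t,1},\dots,\varphi_{t,j-1}$ in turn, and then $R_{t,j}$. This takes at most $d$ evaluations of $\Psi_t$ on series truncated at order $d$, which is within the stated bounds.

Put $B_t=I-A_t^{-1}$. By (10),

$$B_t\mathbf J_j=-A_t^{-1}R_{t,j}+O(t).\tag{11}$$

The matrices $B_t$ may be unbounded, so we normalize them. Choose an $m\times2m$ matrix $[X_t,Y_t]$ with orthonormal rows whose kernel is the graph of $B_t$. Then $X_t=-Y_tB_t$. Along a sequence $t\searrow0$, these matrices converge to some $[X,Y]$ with orthonormal rows. Since $\|Y_t\|\le1$, equation (11) gives

$$X\mathbf J_j=\lim Y_tA_t^{-1}R_{t,j}.$$

This is the required approximation.

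It remains to bound the dimension. Let the columns of $V$ be a basis of $\ker X$. The kernels of $[X_t,Y_t]$ converge to that of $[X,Y]$, so there are $V_t\to V$ with $B_tV_t\to0$. Now

$$FV_t=FB_tV_t+FA_t^{-1}\Pi V_t+FA_t^{-1}(I-\Pi)V_t.$$

The first term tends to zero, and so does the second by Proposition 3.2(ii). The third has rank at most $\operatorname{rank}(I-\Pi)=r^2/2$. Hence $\operatorname{rank}(FV)\le r^2/2$. □

The matrix $X$ depends on the algorithm, which might choose its functionals so that they are easy to compute. To prevent this, we feed the limiters with mixtures of several independent Jacobians. For an integer $1\le k\le r$, put

$$p=\lceil40(r/k)^2\ln r\rceil.\tag{12}$$

**Lemma 4.2** (Mixing). *There are maps $\rho_{li}(E)=G_{li}EH_{li}$, $1\le l,i\le p$, with signed permutation matrices $G_{li},H_{li}$, that have the following property. If subspaces $\mathcal V_1,\dots,\mathcal V_p\subset\mathbb R^{r\times r}$ satisfy*

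$$\dim\sum_{i=1}^p\rho_{li}(\mathcal V_i)\le r^2/2\quad\text{for every }l,$$

*then $\dim\mathcal V_i\le k^2$ for some $i$.*

*Proof.* Choose all signed permutations independently and uniformly. Let $\mathcal H$ be the space of traceless symmetric operators on $\mathbb R^{r\times r}$, with the trace inner product. Conjugation by $\rho_{li}$ is an orthogonal map $O_{li}$ of $\mathcal H$. Its expectation is zero: averaging over signs makes an operator diagonal, and averaging over permutations then makes it scalar.

We use the matrix Bernstein inequality [24, Theorem 1.6]. For independent centered $D\times D$ matrices $Z_\nu$ of norm at most one, with $\|\sum\mathbb EZ_\nu Z_\nu^\top\|\le v$ and $\|\sum\mathbb EZ_\nu^\top Z_\nu\|\le v$, it states that

$$\Pr\Big(\Big\|\sum Z_\nu\Big\|\ge u\Big)\le2D\exp\Big(-\frac{u^2/2}{v+u/3}\Big).$$

Apply it to the block matrix $O=[O_{li}]$, with one summand per block, $D\le pr^4$, $v=p$ and $u=pk/r$. The probability is at most $2pr^4\cdot r^{-15}<1$. Fix a choice with $\|O\|\le pk/r$.

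Let $P_i$ and $P_l'$ be the orthogonal projectors onto $\mathcal V_i$ and $\sum_i\rho_{li}(\mathcal V_i)$. Denote their ranks by $n_i$ and $n_l'$, and their traceless parts by $\hat P_i$ and $\hat P_l'$. Then $\|\hat P_i\|^2\le n_i$ and $\|\hat P_l'\|^2\le r^2/4$. Since the range of $P_l'$ contains $\rho_{li}(\mathcal V_i)$,

$$\langle\hat P_l',O_{li}\hat P_i\rangle=n_i(1-n_l'/r^2)\ge n_i/2.$$

Summing over $l$ and $i$ yields

$$\frac p2\sum_in_i\le\frac{pk}{r}\Big(\frac{pr^2}{4}\Big)^{1/2}\Big(\sum_in_i\Big)^{1/2}.$$

Thus $\sum_in_i\le pk^2$. □

A space of dimension $k^2$ can be resolved by $O(k)$ ordinary forward and reverse sweeps.

**Lemma 4.3** (Remaining sweeps). *Let $\mathcal V\subset\mathbb R^{r\times r}$ be a subspace of dimension at most $k^2$. There are matrices $U,V$, each with at most $k+1$ columns, such that $E\mapsto(EV,U^\top E)$ is injective on $\mathcal V$.*

*Proof.* Choose $v$ to maximize $q=\dim(\mathcal Vv)$, and append $v$ to $V$. If $q>k$, replace $\mathcal V$ by $\{E\in\mathcal V:Ev=0\}$ and repeat. This happens at most $k$ times.

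Once $q\le k$, choose $E_1,\dots,E_q\in\mathcal V$ such that the $E_iv$ form a basis of $\mathcal Vv$. Take this basis as $U$. Suppose that $E\in\mathcal V$ satisfies $Ev=0$. If $Ex\notin\mathcal Vv$ for some $x$, then

$$E_1(v+\tau x),\ \dots,\ E_q(v+\tau x),\ E(v+\tau x)$$

are independent for small $\tau\ne0$, contrary to the maximality of $q$. Hence the range of $E$ lies in $\mathcal Vv$, and $U^\top E=0$ forces $E=0$. □

Now let $J:\mathbb R^N\to\mathbb R^{r\times r}$ be any polynomial map. For $1\le l\le p$, let $f^{(l)}$ be the family (3) defined by

$$\mathbf J(w_1,\dots,w_p)=(J(w_1),\dots,J(w_p)),\qquad F^{(l)}(E_1,\dots,E_p)=\sum_{i=1}^p\rho_{li}(E_i).\tag{13}$$

Here $m=pr^2$. Each $f^{(l)}$ has $r$ variables. If $J$ has a linear tape of length $T\ge r^2$, then $f^{(l)}$ has a PL tape of length $O(pT)$ and switching depth two.

**Theorem 4.4** (Transfer). *Let $r$ be even, let $1\le k\le r$, and let $J$ have degree at most $d\ge1$. Suppose that each of the $p$ families $f^{(l)}$ has a consistent tree of cost at most $K\ge1$. Then there are constant matrices $U,V$, each with at most $k+1$ columns, such that*

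$$\underline{\operatorname{size}}(J)=O\Big(d^4\big(pK+p^3r^4+N+\operatorname{size}(JV,U^\top J)\big)\Big),$$

$$\underline{\operatorname{mult}}(J)=O\Big(d^4\big(pK+\operatorname{mult}(JV,U^\top J)\big)\Big).$$

*The implied constants are absolute.*

*Proof.* Choose one field $\Bbbk$ and one point $w^0$ for all $p$ trees. Proposition 4.1 gives matrices $X^{(1)},\dots,X^{(p)}$.

Let $X^{(l)}_i$ be the restriction of $X^{(l)}$ to the $i$-th block of $\mathbb R^m$, and put

$$\mathcal V_i=\bigcap_{l=1}^p\ker X^{(l)}_i.$$

Then $\sum_i\rho_{li}(\mathcal V_i)\subset F^{(l)}(\ker X^{(l)})$ for every $l$. Lemma 4.2 provides an index $i$ with $\dim\mathcal V_i\le k^2$. By Lemma 4.3, there are $U,V$ for which

$$E\longmapsto\big(X_i^{(1)}E,\dots,X_i^{(p)}E,\ EV,\ U^\top E\big)\tag{14}$$

is injective on $\mathbb R^{r\times r}$. Selecting $r^2$ independent components gives a left inverse of size $O(r^4)$, with no nonscalar products.

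Restrict $\xi$ to the $i$-th block of parameters. For $j\ge1$, the vector $\mathbf J_j(\xi)$ is then supported on block $i$. There it equals the $j$-th Taylor coefficient $J_j(\xi)$ of $J$ at $w_i^0$.

Suppose that $J_1,\dots,J_{j-1}$ are available. Proposition 4.1 approximates all $X_i^{(l)}J_j$ with size $O(pd^3(K+p^2r^4))$. Evaluating $(JV,U^\top J)$ on truncated series gives $J_jV$ and $U^\top J_j$, at $O(d^2)$ times the size of that map. Inverting (14) then approximates $J_j$.

Border complexity is subadditive under composition and has closed sublevel sets. Hence these costs add over $j=1,\dots,d$. Finally,

$$J(w)=\sum_{j=0}^dJ_j(w-w_i^0).$$

This proves the first bound. Counting only nonscalar products in the same construction proves the second. □

## 5 The cost ratio in the dense and the sparse case

A dense abs-normal form with $n=s$ is evaluated with $O(s^2)$ operations. The next theorem shows that the optimal cost ratio, relative to this evaluation, is $s^{\omega-2+o(1)}$.

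**Theorem 5.1** (Dense abs-normal forms). *We have $\gamma(s)=s^{\omega+o(1)}$. The same formula gives the optimal cost of an algebraic computation tree that returns a Clarke, limiting or directionally active gradient of (2) with $n=s$, for all real data.*

*Proof.* Proposition 2.2 gives the upper bound for all these tasks. It remains to bound $\gamma(s)$ from below.

An abs-normal form can carry a linear intermediate $u$ without multiplying out its coefficients. Introduce switches $z=u$ and $z'=u+|z|$, and subsequently use $u=|z'|-|z|$. Thus a program with $q$ intermediates, each an absolute value or a linear combination of earlier ones, has an abs-normal form with $O(q)$ switches. Its entries are constants or, up to sign, the original coefficients.

Apply this first to $f(x)=\sum_i(Bx)_i$, where $B$ has $s$ columns and $\lfloor s/2\rfloor$ rows. The gradient depends on every entry of $B$, so a generic path must read all of them. Hence $\gamma(s)=\Omega(s^2)$. This settles the case $\omega=2$.

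Assume that $\omega>2$, and fix a small $\epsilon>0$. Apply Theorem 4.4 to

$$J(A,B)=AB,\qquad d=2,\qquad k=\lceil r^{1-\epsilon}\rceil.$$

For large $r$, the functions $f^{(l)}$ have abs-normal forms with $O(pr)\le r^{1+3\epsilon}$ switches. For $s\ge r^{1+3\epsilon}$, padding with zeros and preparing the entries gives

$$K\le\gamma(s)+O(s^2)=O(\gamma(s)).$$

The products $A(BV)$ and $(U^\top A)B$ split into $O((r/k)^2)$ products of order $k$. They need $r^2k^{\omega-2+o(1)}=o(r^\omega)$ multiplications. Therefore

$$\underline{\operatorname{mult}}(J)=O(p\gamma(s))+o(r^\omega).$$

If a polynomial map is computed with $\mu$ nonscalar products, its quadratic part is spanned by $\mu$ products of linear forms. Its part that is bilinear in $(A,B)$ thus has tensor rank at most $2\mu$. The border rank of $r\times r$ matrix multiplication is at least $r^\omega$, by Bini's theorem [11, Chap. 15]. It follows that $\underline{\operatorname{mult}}(J)\ge r^\omega/2$.

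Consequently, $\gamma(s)\ge r^{\omega-3\epsilon}$ for large $r$. Taking the largest even $r$ with $r^{1+3\epsilon}\le s$ gives

$$\liminf_{s\to\infty}\frac{\log\gamma(s)}{\log s}\ge\frac{\omega-3\epsilon}{1+3\epsilon}.$$

Let $\epsilon$ tend to zero. □

Dense instances therefore cannot account for a cost ratio of order $n$. With the bound $\omega\le9/4$ of the preprint [23], their ratio is at most $n^{1/4+o(1)}$. For long sparse tapes, we use the bound on total size in Theorem 4.4.

**Theorem 5.2** (A saving for gradients is a saving for Jacobians). *Suppose that*

$$\Gamma(n,T)=\tilde O(n^{1-\delta}T)\tag{15}$$

*for some $0<\delta\le1$. Let a linear tape of length $T\ge r^5$ represent an $r\times r$ matrix $J$ of degree at most $d\ge1$ in its data. Then*

$$\underline{\operatorname{size}}(J)=\tilde O\big(d^4r^{1-\delta/5}T\big).$$

*It suffices to assume (15) for tapes of switching depth two.*

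*Proof.* Pad $J$ if $r$ is odd. Take $k=\lceil r^{1-\delta/5}\rceil$, so that $p=\tilde O(r^{2\delta/5})$. The tapes for (13) have length $O(pT)$. Hence

$$pK=\tilde O(p^2r^{1-\delta}T)=\tilde O(r^{1-\delta/5}T).$$

Forward and reverse sweeps give $\operatorname{size}(JV,U^\top J)=O(kT)$. Finally, $N\le T$, and $T\ge r^5$ implies

$$p^3r^4=\tilde O(r^{4+6\delta/5})=\tilde O(r^{1-\delta/5}T).$$

Insert these estimates into Theorem 4.4. □

Switching depth two is the first at which any difficulty arises. At depth one, $f$ is the sum of a linear and an even function. The gradient of the linear part is then the mean of the gradients at generic points $x$ and $-x$. It belongs to the Clarke gradient at $0$ and costs $O(T)$.

The conclusion of Theorem 5.2 would have consequences outside differentiation.

**Corollary 5.3** (Directed cycles). *Assume (15). For every fixed $\ell\ge3$, there are real arithmetic circuits of size $\tilde O(M^{2-\delta/25})$ with the following property. Given the bits of the edge list of a directed graph with $M$ edges and vertices in $\{1,\dots,2M\}$, the output is positive exactly when the graph has a cycle of length $\ell$.*

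*Proof.* We first construct a linear tape, depending only on $M$, that multiplies a vector by the transposed adjacency matrix $A$. Create a record for each vertex, carrying its vector component, and a record for each edge, carrying zero. Then proceed as follows.

1. Sort the records so that each vertex immediately precedes its outgoing edges. Segmented prefix sums copy its value to those edges. Reset the vertex values to zero.
2. Sort so that each vertex immediately follows its incoming edges. Segmented prefix sums collect their values at the vertex.
3. Sort back to the original order.

Use Batcher's network [4] for sorting and recursive doubling for the prefix sums. All operations on the values are linear, with coefficients in $\{0,1\}$. These coefficients depend only on the edge list. They are computed from it by a Boolean circuit, and hence by an arithmetic circuit, of size $\tilde O(M)$. Regarding them as data gives a linear tape of length $\tilde O(M)$ and degree $O(\log^2M)$.

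Split the vertices into $O(M/r)$ groups of size $r=\lfloor M^{1/5}\rfloor$, adding isolated vertices if necessary. Each corresponding diagonal block of $A^\ell$ has a tape of length $T$ with $M\le T=\tilde O(M)$, and of degree $O(\ell\log^2M)$. By Theorem 5.2, the sum of the traces of these blocks has border size

$$\tilde O\big((M/r)\,r^{1-\delta/5}M\big)=\tilde O(M^{2-\delta/25}).$$

There are only finitely many data vectors with entries in $\{0,1\}$. A single circuit of this size therefore computes $\operatorname{tr}A^\ell$ on all of them to any prescribed accuracy.

Finally, use color coding [1]. A union bound gives $O_\ell(\log M)$ colorings by $\mathbb Z/\ell$ such that every sequence of $\ell$ distinct vertices receives the colors $0,\dots,\ell-1$ in at least one of them. For each coloring, multiply the edge values after step 1 by a flag that retains only edges from a color to its successor. Closed walks of length $\ell$ in the resulting graph are cycles.

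Approximate the sum of all these traces with error below $1/4$, and subtract $1/2$. □

The *directed cycle hypothesis* [3] asserts that, for every $\varepsilon>0$, there is a length $\ell$ for which cycles cannot be detected with $O(M^{2-\varepsilon})$ operations. It is usually stated for the word RAM. If it holds for real arithmetic circuits in the sense of Corollary 5.3, then (15) fails for every $\delta>0$. This circuit version is a separate assumption, and we do not claim that it follows from the usual one.

## 6 Conclusion and outlook

In exact real arithmetic, a procedure that guarantees one gradient yields enough information to approximate a whole Jacobian of low degree, with the help of a few additional sweeps. This makes precise the objection to the black-box oracle raised in [15]. For dense abs-normal forms, it fixes the exponent at $\omega$. For sparse tapes, it shows that the ratio $n$ admits no polynomial improvement under the circuit version of the directed cycle hypothesis. Proposition 2.3 gives a partial converse: faster exact accumulation would yield faster limiting gradients at small switching depth.

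The lower bounds use only one path of each tree. They therefore also apply to algorithms that toss coins but never return a wrong answer, since $w^0$ can be chosen generic for countably many trees. The constant ratio of [16] is possible because that method may fail for a null set of directions.

The results have three limitations. The dense bound gives a polynomially growing ratio only if $\omega>2$, and the optimality of the ratio $n$ is conditional. The data must range over the real numbers, so nothing is asserted for data of bounded precision or for unlimited preprocessing of fixed coefficients. Finally, gradients are taken with respect to $x$, with the data held fixed.

It remains open whether border size can be replaced by exact size in Theorem 5.2, and whether the dependence on the degree can be removed. A further question is the optimal ratio for short tapes, with $T$ close to $n$, where a full Jacobian is much larger than the program.
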